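# Oracle complexity of weakly generalized monotone variational inequalities with Lipschitz polytope-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multivalued variational inequalities in which the inequality defining generalized monotonicity is required for only one unknown element of each value. The mapping is 1-Lipschitz and its values are polytopes with at most $k$ vertices. Its value at the origin and the solution appearing in the inequality lie in the unit ball. For all $k\ge7$ and all small $\varepsilon$, we prove that the worst-case number of evaluations, over all dimensions, needed to reach projected residual $\varepsilon$ is
$$\exp\Theta\big(\varepsilon^{-4}\log(1+\varepsilon^2\sqrt k)\big).$$
The upper bound is attained by a deterministic branching cutting hyperplane method. The lower bound holds for randomized algorithms, on a cube of polynomial dimension, for problems with a unique solution.

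*2020 Mathematics Subject Classification.* 65K15, 90C33, 90C60.

*Key words and phrases.* Multivalued variational inequalities, generalized monotone, cutting hyperplane method, oracle complexity.

## 1. Introduction

Consider a polyhedron $C\subseteq\mathbb R^n$ and a mapping $F:C\to2^{\mathbb R^n}$ with nonempty compact values. The associated multivalued variational inequality (MVI) asks for $x^*\in C$ and $w^*\in F(x^*)$ with
$$\langle w^*,x-x^*\rangle\ge0\quad\forall x\in C.$$

Anh and Kim [2] proposed an interior proximal cutting hyperplane method for (MVI), in the line of the method of Solodov and Svaiter [17]. Their only monotonicity assumption, called generalized monotonicity, is that a solution $x^*$ satisfies
$$\min_{w\in F(x)}\langle w,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1.1}$$
However, their method always selects elements of $F(x)$ by maximization. In particular, its direction comes from a maximizer of $\langle w,x\rangle$. When $x^*=0$, this is the element that verifies the weaker condition
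$$\max_{w\in F(x)}\langle w,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1.2}$$
One may therefore ask whether (1.2) could replace (1.1), in this method or in any other, and at what cost.

Much is known under (1.1), which is also called the Minty condition. Burachik and Díaz Millán [3] give a convergent projection method for continuous multivalued mappings. For Lipschitz mappings, extragradient methods reach residual $\varepsilon$ in $O(\varepsilon^{-2})$ evaluations (see [5, 11]). Anagnostides, Farina, Sandholm and Zhang [1] obtained a bound polynomial in $n$ and $\log(1/\varepsilon)$ for single-valued Lipschitz mappings. Their exponential lower bound concerns the different task of approximating a Minty solution. Soleymani, Farina and Jaillet [16] extended the polynomial bound to multivalued mappings given by a resolvent oracle, and asked how far the Minty condition can be weakened.

Conditions of the type (1.2) come from existence theory (see [10, 12]). When $F=\operatorname{conv}\{F_1,\dots,F_k\}$, (1.2) is the weak form of Giannessi's Minty vector variational inequality [8]. It differs from the "weak Minty" condition of [6]. The exponential lower bounds for general fixed point problems [9, 14] do not impose (1.2).

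In this paper we determine the cost of (1.2) for normalized Lipschitz mappings whose values are polytopes with at most $k$ vertices. Put
$$\Psi(k,\varepsilon):=\varepsilon^{-4}\log\big(1+\varepsilon^2\sqrt k\big).$$
For $k\ge7$ and small $\varepsilon$, the logarithm of the optimal dimension-free number of evaluations lies between two absolute multiples of $\Psi(k,\varepsilon)$. Thus the number of evaluations is
$$\exp\Theta\big(\sqrt k/\varepsilon^2\big)\ \text{ for }7\le k\le\varepsilon^{-4},\qquad k^{\Theta(\varepsilon^{-4})}\ \text{ for }k\ge\varepsilon^{-5}.$$
Under (1.1) it is $O(\varepsilon^{-2})$ for every $k$. One might expect to pay $k^{O(\varepsilon^{-2})}$ under (1.2), by trying every vertex at every extragradient step. The lower bound shows that no algorithm achieves this.

Section 2 describes the problem class and the algorithm, and Section 3 proves the upper bound. Section 4 constructs the hard problems. The last section collects the consequences.

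## 2. Weak generalized monotonicity and algorithm

We write $\|\cdot\|$ for the Euclidean norm and $\Pr_K$ for the projection onto $K$. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute. In Sections 2 and 3, $C$ may be any closed convex set containing $0$.

**Definition 2.1.** The mapping $F$ is *weakly generalized monotone* with respect to a solution $x^*$ if (1.2) holds. The class $\mathcal M_k(C)$ consists of the mappings $F$ such that:

i) each $F(x)$ is the convex hull of $k$ points, not necessarily distinct;

ii) $F$ is 1-Lipschitz in the Hausdorff distance, and $F(0)$ lies in the unit ball;

iii) $F$ is weakly generalized monotone with respect to a solution $x^*$ with $\|x^*\|\le1$.

A point $x\in C$ is an *$\varepsilon$-solution* if $\|x-\Pr_C(x-w)\|\le\varepsilon$ for some $w\in F(x)$.

An algorithm knows $C$, $k$ and $\varepsilon$. An *evaluation* at $x\in C$ returns points $w_1(x),\dots,w_k(x)$ whose convex hull is $F(x)$. Only evaluations are counted.

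Our algorithm keeps approximate values of the numbers $\langle w_i(x),x^*\rangle$. We call $E\in\mathbb R^k$ an *$e$-estimate at $x$* if $|E_i-\langle w_i(x),x^*\rangle|\le e$ for all $i$. For $w\in F(x)$, choose a convex representation $w=\sum\lambda_iw_i(x)$ and put $E(w)=\sum\lambda_iE_i$. Then $|E(w)-\langle w,x^*\rangle|\le e$ as well.

Fix $0<\varepsilon\le1$, and put $\tau=\varepsilon^2/80$ and $\rho_j=2^j\varepsilon/16$. Let $J$ be the least integer with $\rho_J>1$. Let $j_*$ be the largest $j\in\{0,\dots,J\}$ with $16^j\le k$. Define
$$\alpha_j=\tau\min\{1,2^{(j-j_*)/2}\},\qquad S_j=16^j\tau^2/\alpha_j^2 .$$
Each $S_j$ is a positive integer, and
$$S_j\ge\rho_j^4/\alpha_j^2.\tag{2.1}$$
Given $x$ and vectors $d=(d_1,\dots,d_k)$, let $U_j(x,d)$ be the set of points
$$x+\alpha_j\rho_j^{-2}\cdot(\text{a sum of at most }S_j\text{ of the vectors }\pm d_i),$$
where repetitions are allowed. It has at most $\binom{2k+S_j}{S_j}$ elements.

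Below, to *branch* means to continue the whole computation separately for each listed choice. A branch is abandoned when it produces an empty set. All branches stop as soon as one of them outputs a point.

**Algorithm 2.2.** Evaluate $F(0)$ and put $d_i=w_i(0)$. Branch over $u\in U_J(0,d)$, set $E_i=\langle d_i,u\rangle$, and call $\mathrm{Cut}_J(0,E)$.

*Procedure $\mathrm{Cut}_j(x,E)$, for $j\ge1$.* Set $K=C$. Perform Steps 1–3 four times, and then return $K$.

**Step 1.** Put $x'=\Pr_K(x)$. If $\|x'-x\|\ge\rho_j$, return $K$. Otherwise evaluate $F(x')$, and put $\bar w_i=\Pr_{F(x)}(w_i(x'))$ and $d_i=w_i(x')-\bar w_i$.

**Step 2.** Branch over $u\in U_j(x,d)$ and over two options. The first is to return
$$\{v\in C\mid\|v-u\|^2\le\|v-x\|^2-\rho_j^2\}.\tag{2.2}$$
The second is to set $E'_i=E(\bar w_i)+\langle d_i,u\rangle$ and go on.

**Step 3.** If $j>j_*$, branch over the $2^k$ ways of adding $\pm\tau$ to each $E'_i$. In either case, replace $K$ by $K\cap\mathrm{Cut}_{j-1}(x',E')$.

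*Procedure $\mathrm{Cut}_0(x,E)$.*

**Step 4.** Put $K=\{v\in C\mid|\langle w_i(x),v\rangle-E_i|\le5\tau\ \forall i\}$ and $x'=\Pr_K(x)$. If $\|x'-x\|\ge\rho_0$, return $K$.

**Step 5.** Evaluate $F(x')$ and compute
$$y=\operatorname*{argmin}_{v\in C}\Big\{\max_{w\in F(x')}\langle w,v-x'\rangle+\tfrac12\|v-x'\|^2\Big\}.$$
If $\|y-x'\|\le\varepsilon$, output $x'$. Otherwise put $z=x'+\frac\varepsilon2\,\frac{y-x'}{\|y-x'\|}$.

**Step 6.** (*Cutting hyperplane*) Evaluate $F(z)$ and branch over $w\in\{w_1(z),\dots,w_k(z)\}$. With $\bar w=\Pr_{F(x)}(w)$, return
$$\{v\in C\mid\langle w-\bar w,x'-v\rangle\ge\varepsilon^2/8\}.\tag{2.3}$$

The inequality in (2.2) is affine in $v$, so every returned set is closed and convex.

## 3. Complexity of the algorithm

Throughout this section $F\in\mathcal M_k(C)$. We begin with the stopping test.

**Lemma 3.1.** *If Step 5 outputs $x'$, then $x'$ is an $\varepsilon$-solution. Otherwise $z\in C$ and $\langle w,x'-z\rangle\ge\varepsilon^2/4$ for all $w\in F(z)$.*

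*Proof.* The function $\langle w,v-x'\rangle+\frac12\|v-x'\|^2$ has a saddle point $(y,\hat w)$ on $C\times F(x')$. Hence $y=\Pr_C(x'-\hat w)$, which proves the first claim. Moreover,
$$\langle w,x'-y\rangle\ge\langle\hat w,x'-y\rangle\ge\|x'-y\|^2\quad\forall w\in F(x').$$
If $\|x'-y\|>\varepsilon$, then $z\in[x',y]$ and $\langle w,x'-z\rangle\ge\varepsilon^2/2$ on $F(x')$. Passing to $F(z)$ loses at most $\|z-x'\|^2=\varepsilon^2/4$. □

The next lemma is the perceptron argument. Its use for bounding covering numbers appears in Zhang [18].

**Lemma 3.2.** *If $\|d_i\|\le\rho_j$ for all $i$, then some $u\in U_j(x,d)$ satisfies*
$$\max_i|\langle d_i,u-x^*\rangle|\le\alpha_j\qquad\text{or}\qquad\|x^*-u\|^2\le\|x^*-x\|^2-\rho_j^2.$$

*Proof.* Start from $u=x$. While some $d'\in\{\pm d_i\}$ has $\langle d',x^*-u\rangle>\alpha_j$, add $\alpha_j\rho_j^{-2}d'$ to $u$. This lowers $\|x^*-u\|^2$ by at least $\alpha_j^2/\rho_j^2$. If the process stops within $S_j$ steps, the first alternative holds. Otherwise (2.1) gives the second one after $S_j$ steps. □

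Put $e_j=\tau$ for $j\ge j_*$, and $e_{j-1}=e_j+\alpha_j$ for $1\le j\le j_*$. Summing a geometric series gives $e_0\le5\tau$.

**Lemma 3.3.** *For $0\le j\le J$ the following hold.*

i) *Every point of a set returned by $\mathrm{Cut}_j(x,E)$ is at distance at least $\rho_j$ from $x$.*

ii) *If $E$ is an $e_j$-estimate at $x$, then some branch of $\mathrm{Cut}_j(x,E)$ outputs an $\varepsilon$-solution or returns a set containing $x^*$.*

*Proof.* Let $j=0$. Claim i) is clear for a return in Step 4. In Step 6 we have $\|w-\bar w\|\le\|z-x\|\le\varepsilon$. Thus each $v$ in (2.3) satisfies $\|v-x'\|\ge\varepsilon/8$, and so $\|v-x\|\ge\varepsilon/16$.

Under the assumption of ii), the set $K$ of Step 4 contains both $x^*$ and $x'$. Hence $|\langle\bar w,x'-x^*\rangle|\le10\tau$ for every $\bar w\in F(x)$. If Step 6 is reached, (1.2) provides a listed point $w$ with $\langle w,z-x^*\rangle\ge0$. By Lemma 3.1,
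$$\begin{aligned}\langle w-\bar w,x'-x^*\rangle&=\langle w,x'-z\rangle+\langle w,z-x^*\rangle-\langle\bar w,x'-x^*\rangle\\&\ge\varepsilon^2/4-10\tau=\varepsilon^2/8.\end{aligned}$$
So (2.3) contains $x^*$.

Now let $j\ge1$, and assume both claims for $j-1$. Claim i) is clear for returns in Steps 1 and 2. Let $x'$ and $x''$ be the projections of $x$ onto $K$ before and after Step 3. The sets are nested, so
$$\|x''-x\|^2\ge\|x'-x\|^2+\|x''-x'\|^2\ge\|x'-x\|^2+\rho_j^2/4.$$
Four passes therefore give i).

For ii), suppose that $x^*\in K$ at the start of a pass which reaches Step 2. The Lipschitz property gives $\|d_i\|\le\rho_j$, so we may take $u$ from Lemma 3.2. In its second alternative, (2.2) contains $x^*$. In its first alternative, $E'$ is an $(e_j+\alpha_j)$-estimate at $x'$. If $j\le j_*$, this error equals $e_{j-1}$. If $j>j_*$, it equals $2\tau$, and one choice of signs in Step 3 reduces it to $\tau=e_{j-1}$. By induction, some branch outputs an $\varepsilon$-solution or keeps $x^*\in K$. □

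**Theorem 3.4** (Upper bound)**.** *Let $k\ge1$, $0<\varepsilon\le1$, and let $C\ni0$ be closed and convex, in any dimension. For every $F\in\mathcal M_k(C)$, Algorithm 2.2 outputs an $\varepsilon$-solution after at most $\exp O(\Psi(k,\varepsilon))$ evaluations.*

*Proof.* Since $\|x^*\|\le1<\rho_J$, the second alternative of Lemma 3.2 cannot occur at the initial branching. So some branch calls $\mathrm{Cut}_J$ with an $e_J$-estimate at $0$. By Lemma 3.3 i), this call cannot return a set containing $x^*$. By ii), an $\varepsilon$-solution is output.

Along one branch, $\mathrm{Cut}_j$ is called at most $4^{J-j}$ times, and at most $4^{J+1}$ evaluations are made. One pass at level $j\ge1$ offers at most $N_j$ choices, where $N_j=2\binom{2k+S_j}{S_j}$ for $j\le j_*$, with an additional factor $2^k$ for $j>j_*$. The number of leaves of a finite tree is at most the largest product of the numbers of choices along a branch. Hence the logarithm of the number of branches is at most
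$$\log N_J+\sum_{j=1}^J4^{J-j+1}\log N_j+4^J\log k.\tag{3.1}$$

Put $\ell=\log(2k/16^{j_*})\ge\log2$. We use $\binom ab\le(ea/b)^b$. For $j=j_*-i$ with $i\ge0$, we have $S_j=16^{j_*}8^{-i}\le k$, and so
$$\log N_j\le\log2+S_j\log(3ek/S_j)=O\big(16^{j_*}8^{-i}(1+i)\ell\big).$$
For $j=j_*+i\le J$ with $i\ge1$, we have $k<16^{j_*+1}$ and $S_j\le16^ik$, and so
$$\log N_j\le(k+1)\log2+2k\log\big(e(1+16^i)\big)=O\big(16^{j_*}(1+i)\big).$$
Also $\log k\le\ell+j_*\log16$. The series $\sum(1+i)2^{-i}$ and $\sum(1+i)4^{-i}$ converge. Therefore (3.1), and the logarithm of the total number of evaluations, are $O(4^{J+j_*}\ell)$.

Finally, $16/\varepsilon<2^J\le32/\varepsilon$. If $j_*<J$, then $\ell\le\log32$, $4^{j_*}\le\sqrt k$ and $\varepsilon^2\sqrt k=O(1)$. The bound is then $O(\sqrt k\,\varepsilon^{-2})=O(\Psi)$. If $j_*=J$, then $\ell\le\log(k\varepsilon^4)$, and the bound is again $O(\Psi)$. □

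## 4. A lower bound for all algorithms

The hard problems have two parts. One is a single-valued mapping whose approximate zeros are hard to find, but which may violate (1.2) slightly. The other is a polytope-valued mapping which compensates for this violation without revealing $x^*$.

We write $[t]=\min\{1,\max\{0,t\}\}$, $t_+=\max\{0,t\}$ and $\pi(x)=x/\max\{1,\|x\|\}$. Coordinate vectors are denoted by $\mathbf e_i$. Fix integers $1\le s\le m$ and $T\ge1$, and put
$$\theta=\frac1{256},\quad R=3\sqrt T,\quad D=\frac{2R^2}{\theta^2},\quad\mu=\frac1{16\sqrt s},\quad h=2\lfloor m/s\rfloor .$$

We first choose a sparse packing, of the kind used for entropy numbers (see [15]). Take $s$ disjoint blocks of $h/2$ coordinates in $\mathbb R^m$. Consider the unit vectors with exactly one entry $\pm s^{-1/2}$ in each block. They correspond to words of length $s$ over $h$ symbols. The binary entropy of $1/8$ is less than $5/8$, so a Hamming ball of radius $s/8$ contains at most $2^{5s/8}h^{s/8}\le h^{3s/4}$ words. Greedy selection gives a set $\Lambda$ of these vectors with
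$$h^{s/4}\le|\Lambda|\le h^s,\qquad\|\lambda-\lambda'\|\ge\tfrac12\quad(\lambda\ne\lambda').\tag{4.1}$$
In particular $|\Lambda|\ge2$.

The words of length at most $T$ over $\Lambda$ form a tree, rooted at the empty word. Let $V$ be its set of nonroot nodes, and let $M=|\Lambda|^T$ be its number of leaves. Hoeffding's inequality for random sign vectors gives unit vectors $g_v\in\mathbb R^d$, $v\in V$, with
$$|\langle g_v,g_{v'}\rangle|\le\frac1{4D}\quad(v\ne v'),\qquad d=O(T^2\log M).$$
For a leaf $\sigma=\sigma_1\cdots\sigma_T$, let $a_\sigma$ be the sum of $g_v$ over the nonroot nodes on the path to $\sigma$. We record three facts.

(a) The Gram matrix of at most $4D$ distinct vectors $g_v$ has norm at most $2$. In particular $\|a_\sigma\|^2\le2T$.

(b) If $\|a\|\le R$, then fewer than $D$ nodes satisfy $\langle g_v,a\rangle>\theta$. Indeed, summing over $D$ such nodes would give $D\theta<\sqrt{2D}\,R=D\theta$.

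(c) The number $\langle g_v,a_\sigma\rangle$ is within $T/(4D)<0.01$ of $1$ if $v$ is on the path to $\sigma$, and within the same distance of $0$ otherwise.

We write $p=(a,b_1,\dots,b_T)\in\mathbb R^d\times(\mathbb R^m)^T$ and $p_\sigma=(a_\sigma,\sigma_1,\dots,\sigma_T)$. Put $z_v=\langle g_v,R\pi(a/R)\rangle$ for $v\in V$, and $z_v=1$ at the root.

**Lemma 4.1.** *There are $2m+5$ mappings $A_i$ of $\mathbb R^{d+mT}$ into its unit ball, each $O(1)$-Lipschitz and two of them opposite, such that for every leaf $\sigma$ and every $p$,*
$$z_\sigma<\tfrac14\quad\Longrightarrow\quad\max_i\langle A_i(p),p-p_\sigma\rangle\ge\mu .$$

*Proof.* *Construction.* Fix an order on $\Lambda$. List $V$ in postorder, so that subtrees are visited in the order of $\Lambda$ and each node follows its descendants. Let $\phi_v$ be the increment at $v$ of the running maximum of the numbers $[8z_v-1]$, starting from $0$. Define $\phi'_v$ in the same way from the reversed order on $\Lambda$.

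Let $z_v^\downarrow$ be the maximum of $z$ over the children of $v$, or $0$ if $v$ is a leaf. Put
$$\psi_v=\min\big\{[8\max\{z_v,z_v^\downarrow\}-2],\ [6-8z_v]\big\}\qquad(v\in V).$$
Let $\omega$ be the image under $\pi$ of the vector with entries
$$\big([4z_v-\tfrac32]-[4z_v^\downarrow-\tfrac32]\big)_+,$$
indexed by all nonleaf nodes, including the root. Let $\omega^t$ be its restriction to words of length $t-1$.

For $b\in\mathbb R^m$, define $\tilde b$ by $\tilde b_i=\operatorname{sign}(b_i)(|b_i|-\mu)_+$, and put $\beta_\lambda(b)=[2-8\|\tilde b-\lambda\|]$. By (4.1), at most one $\beta_\lambda(b)$ is nonzero.

The mappings $A_1,\dots,A_5$ have zero $b$-components. Their $a$-components are the images under $\pi$ of
$$a,\qquad\sum_v\phi_vg_v,\qquad\sum_v\phi'_vg_v,\qquad-\sum_v\psi_vg_v,\qquad-\sum_{v,\lambda}\omega_v\,\beta_\lambda(b_{|v|+1})\,g_{v\lambda}.$$
The other $2m$ mappings are
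$$\pm\big(0,\|\omega^1\|\mathbf e_i,\dots,\|\omega^T\|\mathbf e_i\big),\qquad1\le i\le m.\tag{4.2}$$

*Lipschitz continuity.* The coefficients depend on $a$ only through the vector $(\max\{z_v,1/8\})_v$. By (a) and (b), this vector is a $\sqrt2$-Lipschitz function of $a$.

The map from a nonnegative sequence to the increments of its running maximum is continuous and piecewise linear. On each piece, its nonzero outputs are differences of successive record entries, so it is 2-Lipschitz. In $\psi$, and in the vector defining $\omega$, each $z_v$ affects only the entries at $v$ and at its parent. Hence $\phi,\phi',\psi,\omega$ are $O(1)$-Lipschitz in the Euclidean norm.

The vector $(\beta_\lambda(b))_\lambda$ is $8\sqrt2$-Lipschitz and has norm at most $1$. Since $\|\omega\|\le1$, the coefficient vector of $A_5$ is also $O(1)$-Lipschitz. By (b), each coefficient vector has at most $2D$ nonzero entries. Applying (a) to the difference of two such vectors proves the claim.

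*The inequality.* If $\|a\|>R$, then $A_1$ gives at least $R-\sqrt{2T}>1$. So assume $\|a\|\le R$, in which case $z_v=\langle g_v,a\rangle$ on $V$. "The path" means the path to $\sigma$.

Case 1. Some node $v$ off the path has $z_v\ge1/4$. In one of the two lists, say the first, $v$ precedes every node of the path. The running maximum has reached $1$ at $v$. Thus $\phi$ has sum $1$ and is supported on nodes off the path with $z>1/8$. By (c), $A_2$ gives at least $1/8-0.01\ge\mu$.

In the remaining cases every node with $z_v\ge1/4$ is on the path.

Case 2. Some $\psi_v$ equals $1$. Every node in the support of $\psi$ is on the path and has $z<3/4$. Hence
$$\Big\langle-\sum_v\psi_vg_v,\ a-a_\sigma\Big\rangle\ge0.24\sum_v\psi_v .$$
Since $\sum\psi_v\ge1$, the map $\pi$ divides by at most $\sum\psi_v$. So $A_4$ gives at least $0.24$.

Case 3. No $\psi_v$ equals $1$. If $v\in V$ has $z_v\ge3/8$, then both $v$ and its parent have $z>5/8$. Thus the nodes with $z\ge3/8$ form an initial segment of the path. Its last node $u$ is not $\sigma$, and $\omega$ is the indicator of $u$. Put $t=|u|+1$.

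If $\|b_t-\sigma_t\|_\infty\ge\mu$, one of the mappings (4.2) gives at least $\mu$. Otherwise $\tilde b_t$ vanishes off the support of $\sigma_t$, and $\|\tilde b_t-\sigma_t\|\le2\mu\sqrt s=1/8$. Then the $a$-component of $A_5$ is $-g_{u\sigma_t}$, which gives at least $0.99-3/8$. □

For the single-valued part we use a variant of the mapping without approximate fixed points of Lin and Sternfeld [13]; compare also [9, 14]. In the sequence space $\ell_1$, put
$$\gamma(j+f)=(1-f)\mathbf e_j+f\mathbf e_{j+1}\qquad(j=0,1,\dots,\ \ 0\le f\le1).$$
Let $\Gamma=\{\varrho\gamma(t)\mid\varrho,t\ge0\}$. It consists of the nonnegative sequences supported on at most two consecutive indices.

**Lemma 4.2.** *There is a mapping $\Phi:\Gamma\to\Gamma$, $O(1)$-Lipschitz for $\|\cdot\|_1$, such that $\|\Phi(\xi)\|_1\le1$ and $\|\Phi(\xi)-\xi\|_1\ge1/20$ for all $\xi$. If $j\ge0$ and $\xi$ vanishes at all indices $\ge j$, then $\Phi(\xi)$ vanishes at all indices $>j$.*

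*Proof.* Let $\varphi(\varrho)$ equal $0$ outside $(0.1,0.4)$ and $1$ on $[0.2,0.3]$. Let $t'$ equal $0$ for $\varrho\le0.2$, $(t-1)_+$ for $0.3\le\varrho\le0.4$, and $t+1$ for $\varrho\ge0.5$. Interpolate both affinely in $\varrho$ across the gaps. Define
$$\varrho'=1-\varphi(\varrho)[t-1],\qquad\Phi(\varrho\gamma(t))=\varrho'\gamma(t').$$
Then $\Phi=\mathbf e_0$ for $\varrho\le0.1$. The claim on supports follows from $t'\le t+1$.

The partial derivatives of $\varrho'\gamma(t')$ in $(\varrho,t)$ are bounded. Indeed, $\partial t'/\partial\varrho$ can exceed $20$ only when $0.2\le\varrho\le0.3$ and $t\ge2$, and there $\varrho'=0$. On the sector spanned by $\mathbf e_j,\mathbf e_{j+1}$, the functions $\varrho=\xi_j+\xi_{j+1}$ and $t=j+\xi_{j+1}/\varrho$ have bounded derivatives for $\varrho\ge0.1$. So $\Phi$ is uniformly Lipschitz on sectors. Any $\xi,\xi'\in\Gamma$ are joined through their coordinatewise minimum by two segments, each in a sector, of total length $\|\xi-\xi'\|_1$. Hence $\Phi$ is Lipschitz on $\Gamma$.

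If $\varrho<0.5$ and $\varrho'=1$, the displacement is at least $1/2$. In all other cases $\varrho\ge0.1$ and $|t'-t|\ge1$, so that $\|\gamma(t')-\gamma(t)\|_1\ge1$. Then
$$0.1\le\|\varrho\gamma(t')-\xi\|_1\le|\varrho-\varrho'|+\|\Phi(\xi)-\xi\|_1\le2\|\Phi(\xi)-\xi\|_1 .\qquad\square$$

We hide this mapping along random directions, as is usual for chain constructions (see [4]). Let $u_0,\dots,u_N$ be distinct vectors among the $g_v$, and let $u_i=0$ for $i>N$. For $y\in\mathbb R^d$ put
$$\zeta_i(y)=\Big(\langle u_i,y\rangle-\max\big\{\theta,\max_{|i'-i|\ge2}\langle u_{i'},y\rangle\big\}\Big)_+ .$$
Two entries whose indices differ by at least $2$ cannot both be positive, so $\zeta(y)\in\Gamma$. Define
$$G(y)=\pi\Big(y-\big[3-\|y\|\big]\sum_i\Phi(\zeta(y))_i\,u_i\Big).$$
Let $G_j$ be given by the same formula, with $u_i$ replaced by $0$ for $i\ge j$ in the definition of $\zeta$. By Lemma 4.2, $G_j$ depends only on $u_0,\dots,u_j$. Call $y$ *$j$-quiet* if $\|y\|\ge3$, or if $\langle u_i,y\rangle\le\theta$ for all $i\ge j$.

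**Lemma 4.3.** *The mapping $G$ is $O(1)$-Lipschitz, and $\langle G(y),y\rangle\ge-1/4$ for all $y$. If $y$ is $j$-quiet with $0\le j\le N$, then $G(y)=G_j(y)$ and $\|G(y)\|>\theta$.*

*Proof.* Each $\zeta_i$ is 2-Lipschitz, so $\|\zeta(y)-\zeta(y')\|_1\le8\|y-y'\|$. The sum in the definition of $G$ has norm at most $1$. These facts and $\|y\|^2-\|y\|\ge-1/4$ give the first sentence. The equality $G(y)=G_j(y)$ is immediate from the definitions.

Suppose that $y$ is $j$-quiet and $\|G(y)\|\le\theta$. Then $\|y\|\le2$. The sequence $\xi=\Phi(\zeta(y))$ vanishes beyond index $N$, and $\|y-\sum\xi_iu_i\|\le\theta$. Hence $|\langle u_i,y\rangle-\xi_i|\le2\theta$ for all $i$. It follows that $|\zeta_i(y)-\xi_i|\le4\theta$ on the support of $\xi$, and that $\zeta_i(y)\le\theta$ off it. Thus $\|\zeta(y)-\xi\|_1\le10\theta<1/20$, contrary to Lemma 4.2. □

We now combine the two parts. Put $r=\sqrt\mu$ and $n=3d+mT$. Write $X=(p,q,y)\in\mathbb R^n$ with $q,y\in\mathbb R^d$. For a leaf $\sigma$, put $X_\sigma=(p_\sigma,g_\sigma,0)$ and
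$$\kappa=\big[1-2\|q-g_\sigma\|\big],\quad\chi=\max\{\kappa,[8z_\sigma-1]\},\quad\nu=\max\big\{\chi,\big[1-\|G(y/r)\|/\theta\big]\big\}.$$
Define
$$f_i(X)=\Big((1-\kappa)A_i(p)+\kappa\pi(p-p_\sigma),\ \ r\nu\,\pi(q-g_\sigma),\ \ r(1-\chi)G(y/r)+r\chi\,\pi(y/r)\Big).$$
All factors are bounded, and every function of $y/r$ is multiplied by $r$. So the $f_i$ are $L$-Lipschitz for an absolute constant $L\ge2$. Finally, let
$$C=[-1,1]^n,\qquad F(x)=\frac1{LR}\operatorname{conv}\{f_i(Rx)\mid1\le i\le2m+5\}.\tag{4.3}$$

**Lemma 4.4.** *The mapping (4.3) belongs to $\mathcal M_{2m+5}(C)$, and $x^*=X_\sigma/R$ is its only solution. If $\chi=0$ and $\|G(y/r)\|>\theta$ at $X=Rx$, where $x\in C$, then*
$$\|x-\Pr\nolimits_C(x-w)\|>c_0s^{-1/4}T^{-1/2}\quad\forall w\in F(x),\qquad c_0:=\theta/(12L).$$

*Proof.* Conditions i) and ii) of Definition 2.1 are clear. We have $\|X_\sigma\|^2\le3T+1\le R^2$ and $F(x^*)=\{0\}$. By Lemma 4.3,
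$$\langle f_i(X),X-X_\sigma\rangle\ge(1-\kappa)\langle A_i(p),p-p_\sigma\rangle-(1-\chi)\mu/4 .$$
If $z_\sigma<1/4$, the right side is nonnegative for some $i$, by Lemma 4.1 and $\kappa\le\chi$. Otherwise $\chi=1$, and one of the two opposite mappings makes it nonnegative. This proves (1.2).

Let $w=f/(LR)\in F(x)$, with $f=(f_p,f_q,f_y)$. The residual vector is $(X-\Pr_{RC}(X-f/L))/R$, and the projection acts on each block separately. If $\|y\|\le3r$, the point $y-f_y/L$ has norm at most $4r\le1$. Otherwise it lies on the segment $[0,y]$. In both cases it is feasible, so the $y$-block of the residual is $f_y/(LR)$. This gives the last claim, because $r\theta/(LR)=c_0s^{-1/4}T^{-1/2}$.

Suppose that the residual vanishes. Then $f_y=0$, so $\chi>0$ or $G(y/r)=0$. In either case $\nu>0$. The point $q-f_q/L$ lies on $[q,g_\sigma]$ and is feasible, so $f_q=0$ and $q=g_\sigma$. Hence $\kappa=\chi=1$ and $y=0$. The same segment argument gives $p=p_\sigma$. □

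**Theorem 4.5** (Lower bound)**.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For $k\ge7$ and $0<\varepsilon\le\varepsilon_0$ there is a dimension $n=O(k\varepsilon^{-6})$ such that every randomized algorithm making at most $\exp(c\Psi(k,\varepsilon))$ evaluations outputs an $\varepsilon$-solution with probability less than $1/2$ on some $F\in\mathcal M_k([-1,1]^n)$. This $F$ has a unique solution and is the convex hull of $k$ single-valued 1-Lipschitz mappings, whose values the oracle returns in a fixed order.*

*Proof.* Put $B=c_0^2/\varepsilon^2$, which we may assume is at least $1$. Choose
$$m=\lfloor(k-5)/2\rfloor\ge k/8,\qquad s=\min\{m,\lfloor B^2\rfloor\},\qquad T=\lfloor B/\sqrt s\rfloor .$$
Repeat one vertex if $2m+5<k$. We have $c_0s^{-1/4}T^{-1/2}\ge\varepsilon$. Also $T^3s\le B^3$, so that
$$n=O(T^3s\log k+kT)=O(k\varepsilon^{-6}).$$
By (4.1),
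$$\log M\ge\frac{sT}4\log h\ge\frac{B\sqrt s}8\log\max\{2,m/s\}.$$
If $m\le B^2$, this is $\Omega(\sqrt k\,\varepsilon^{-2})$. If $m>B^2$, it is $\Omega(\varepsilon^{-4}\log\max\{2,k\varepsilon^4\})$. In both cases
$$\log M=\Omega(\Psi(k,\varepsilon)).\tag{4.4}$$
In particular $M\to\infty$ as $\varepsilon\to0$, uniformly in $k$.

Let $N=\lfloor M^{1/4}\rfloor$. Choose the leaf $\sigma$ uniformly. Independently, choose $u_0,\dots,u_N$ uniformly without replacement from the $g_v$. Fix the random choices of an algorithm. We may assume that it makes exactly $N$ evaluations and is defined on every sequence of answers. After multiplication by $R$, denote its queries by $X^0,\dots,X^{N-1}$ and its output by $X^N$.

Consider the auxiliary run in which the query $X^j=(p^j,q^j,y^j)$ is answered by the vectors
$$\frac1{LR}\big(A_i(p^j),\ 0,\ rG_j(y^j/r)\big).$$
In this run $X^j$ depends only on $u_0,\dots,u_{j-1}$. Call $j$ *good* if $\chi=0$ at $X^j$ and $y^j/r$ is $j$-quiet.

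By (b), fewer than $D$ leaves have $z_\sigma>1/8$ at $X^j$. At most one leaf has $\|q^j-g_\sigma\|<1/2$. So $\chi>0$ with probability at most $D/M$.

Given $u_0,\dots,u_{j-1}$, each $u_i$ with $j\le i\le N$ is uniform on at least $M/2$ vectors. Since $3\le R$, fact (b) shows that $y^j/r$ fails to be $j$-quiet with probability at most $2(N+1)D/M$. Hence the probability that some $j\le N$ is not good is at most
$$3(N+1)^2D/M\le12D/\sqrt M .$$
As $M\ge2^T$, we have $D=O(\log M)$. This probability is therefore below $1/2$ when $\varepsilon_0$ is small.

Suppose that every $j$ is good. By Lemma 4.3, at each $X^j$ we have $\kappa=\chi=\nu=0$ and $G(y^j/r)=G_j(y^j/r)$. So the auxiliary run is the true run. By Lemmas 4.3 and 4.4, its output is not an $\varepsilon$-solution.

Averaging over the algorithm's random choices yields one pair $(\sigma,u)$ on which its success probability is below $1/2$. Now (4.4) completes the proof. □

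## 5. Applications to variational inequalities

Let $Q(k,\varepsilon)$ be the least number of evaluations that suffices, in every dimension and for every polyhedron $C\ni0$, to find an $\varepsilon$-solution of each $F\in\mathcal M_k(C)$ with probability at least $1/2$. Theorems 3.4 and 4.5 give the result announced in the introduction.

**Corollary 5.1.** *For $k\ge7$ and $0<\varepsilon\le\varepsilon_0$,*
$$\log Q(k,\varepsilon)=\Theta\big(\varepsilon^{-4}\log(1+\varepsilon^2\sqrt k)\big).$$
*The same estimate holds for deterministic algorithms, and for the subclass of problems with a unique solution.*

The hard mappings have the form $\operatorname{conv}\{F_1,\dots,F_k\}$. So the estimate also holds, with the same normalization and residual, for vector variational inequalities with $k\ge7$ criteria, each 1-Lipschitz, under (1.2). Letting $k\to\infty$ shows that general compact convex values admit no dimension-free bound, even at the fixed accuracy $\varepsilon_0$. We make no lower bound claim for $2\le k\le6$.

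For comparison, suppose that $F\in\mathcal M_k(C)$ satisfies (1.1) with $\|x^*\|\le1$. Starting from $x=0$, take any $w\in F(x)$ and set
$$y=\Pr\nolimits_C(x-w/2),\qquad w'=\Pr\nolimits_{F(y)}(w),\qquad x^+=\Pr\nolimits_C(x-w'/2).$$
The classical extragradient estimate [11] uses only $\|w-w'\|\le\|x-y\|$ and $\langle w',y-x^*\rangle\ge0$. It gives
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac34\|x-y\|^2 .$$
Since $\|x-\Pr_C(x-w)\|\le2\|x-y\|$, an $\varepsilon$-solution is found in $O(\varepsilon^{-2})$ evaluations, for every $k$.

Each selection step and each linesearch trial of the method of [2] can be carried out with one evaluation. Theorem 4.5 therefore applies to that method, whatever proximal function, selection rule or cutting hyperplane is used. Once (1.1) is weakened to (1.2), no such variant can guarantee an $\varepsilon$-solution with a number of evaluations polynomial in $n$, $k$ and $1/\varepsilon$.
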